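\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\title{Second-order descent cones of factorable quasiconvex functions have rank at most five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanov's second-order Mangasarian--Fromovitz constraint qualification allows an active constraint to have a zero gradient, so that one C$^1$ inequality can describe a corner. We determine how large this corner can be for a quasiconvex function which is factorable, that is, composed of C$^2$ functions and of univariate C$^1$ functions with finite one-sided second derivatives. The cone of second-order descent directions is empty or polyhedral, and its facet normals span at most five dimensions, whatever the number of variables and the length of the formula. A second-order pseudoconvex piecewise quadratic function, built from the 600-cell, attains the bound. There is no bound without factorability or without quasiconvexity. For factorable second-order pseudoconvex problems satisfying the qualification, we characterize weak efficiency by a direction-free rule with at most five nonzero multipliers per function, and four do not suffice. Given rational second-order data of factorable constraints, the qualification can be tested in polynomial time under quasiconvexity, while the test is NP-hard in general.
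\end{abstract}

\section{Introduction}

Under the Mangasarian--Fromovitz constraint qualification \cite{MF}, each active inequality contributes one normal direction to the feasible set. A second-order qualification admits constraints with vanishing gradients, and such a constraint may contribute several. The number of independent normals it can contribute measures how far the second-order theory reaches beyond the classical one.

We study this number for the problem

\bigskip
Minimize$\quad f(x)\quad$subject to$\quad g(x)\leqq0$,\hfill{\rm (VP)}

\bigskip\noindent
with $f:X\to\R^n$, $g:X\to\R^m$ and an open convex set $X\subset\R^s$. Ginchev and Ivanov introduced second-order pseudoconvex functions \cite{GI07} and obtained second-order conditions for scalar problems with C$^1$ data \cite{GI08}. Ivanov \cite{Iv} treated (VP) with second-order pseudoconvex objectives and quasiconvex constraints, and introduced the second-order Mangasarian--Fromovitz constraint qualification (SOMFCQ). His Examples 1 and 2 are assembled from smooth functions and $t|t|$. We consider all finite compositions of this kind and call them factorable. They include quadratic penalties, Huber functions, and neural networks of any depth with C$^1$ piecewise C$^2$ activations.

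In Section \ref{s3}, we prove that the nonempty second-order descent cones of a factorable quasiconvex function are polyhedral, with normals spanning at most five dimensions. We show that each face of codimension three lies in at least five facets, and then apply a theorem of Kalai \cite{Ka}. The comparison of quadratic pieces around a face comes from the theory of cross-cut splines \cite{CW}. The final combinatorial obstruction is of the kind which limits the dimension of compact right-angled hyperbolic polytopes \cite{PV} and of acute triangulations \cite{KPP}.

The closest earlier restrictions known to us concern separable sums. Debreu and Koopmans \cite{DK} proved that a quasiconvex sum of nonconstant functions of separate variables, on a product of open convex sets, has at most one nonconvex term; see also \cite{CL}. Our functions may have any number of nonconvex terms in linearly dependent arguments, and that theory does not apply to them.

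In Section \ref{s4}, we construct a second-order pseudoconvex function which attains the bound five. We also find all the pointed descent cones of factorable quasiconvex functions in $\R^3$. They are the cones over polygons with at least five sides.

In Section \ref{s5}, we return to (VP). Under SOMFCQ, the normal cone defined by $m$ factorable quasiconvex constraints has dimension at most $5m$, and this is sharp. The necessary conditions of \cite[Theorem 1]{Iv} give a nonzero objective multiplier for some direction, whereas the sufficient ones require it for every critical direction. For factorable second-order pseudoconvex data, we replace them by one condition which is both necessary and sufficient under SOMFCQ.

In Section \ref{s6}, we examine the remark in \cite{Iv} that SOMFCQ is easy to check. For factorable quasiconvex constraints with rational second-order data, the bound five gives a polynomial algorithm. Without quasiconvexity the problem is NP-hard.

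\section{Preliminaries}\label{s2}

We write $t_+=\max\{t,0\}$ and $t_+^2=(t_+)^2$. The feasible set of (VP) is $S$, and $A(x)=\{j\mid g_j(x)=0\}$. A point $\bar x\in S$ is a weak Pareto minimizer if no $x\in S$ has $f_i(x)<f_i(\bar x)$ for all $i$.

The polar of a nonempty convex cone $D$ is $D^*=\{b\mid\ip bd\le0\ \forall d\in D\}$. The \emph{rank} of $D$ is $\dim D^*$. An \emph{open polyhedral cone} is a nonempty set
\begin{equation}\label{poly}
D=\{d\in\R^s\mid \ip{b_k}{d}<0,\ k=1,\dots,p\},\qquad p\ge1.
\end{equation}
We take the $b_k$ to be the outer normals of the facets of $\cl D$, one for each facet. They generate $D^*$, so the rank is the dimension of their span.

For a function $h$ differentiable at $x$, put
\[
h''(x,d)=\lim_{t\to+0}2t^{-2}\bigl[h(x+td)-h(x)-t\ip{\nabla h(x)}{d}\bigr]
\]
whenever the limit exists. The \emph{second-order descent cone} of $h$ at $x$ is
\[
D_h(x)=\{d\mid\ip{\nabla h(x)}d<0\}\cup\{d\mid\ip{\nabla h(x)}d=0,\ h''(x,d)<0\}.
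\]
If $d\in D_h(x)$, then $h(x+td)<h(x)$ for all small $t>0$. In this notation, the definitions from \cite{GI07,Iv} read as follows.

\begin{definition}
A differentiable function $h:X\to\R$ is \emph{second-order pseudoconvex} if $h(y)<h(x)$ implies $y-x\in D_h(x)$. The constraints satisfy \emph{SOMFCQ} at $\bar x\in S$ if the cones $D_{g_j}(\bar x)$, $j\in A(\bar x)$, have a common point.
\end{definition}

A function is quasiconvex if its sublevel sets are convex. It is semistrictly quasiconvex if $h(y)<h(x)$ implies $h<h(x)$ on the open segment $(x,y)$. We use two known results.

\begin{lemma}[{\cite{GI07}; see \cite[Lemma 3]{Iv}}]\label{GI}
A second-order pseudoconvex function on an open convex set is quasiconvex and semistrictly quasiconvex.
\end{lemma}

\begin{lemma}[Kalai \cite{Ka}]\label{Kalai}
Every convex polytope of dimension at least five has a two-dimensional face with three or four vertices.
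\end{lemma}

The next notion is a C$^1$ variant of McCormick's factorable functions \cite{Mc}.

\begin{definition}\label{fact}
A function $h$ is \emph{factorable at} $x$ if, near $x$, it is the last member of a finite sequence $h_1,h_2,\dots$ in which each $h_k$ is one of the following:
\begin{enumerate}
\item[(i)] a coordinate function;
\item[(ii)] $F(h_1,\dots,h_{k-1})$, with $F$ of class C$^2$ near $(h_1(x),\dots,h_{k-1}(x))$;
\item[(iii)] $\psi(h_j)$, where $j<k$, the function $\psi$ is C$^1$ near $t=h_j(x)$, and $\psi''(t,1)$, $\psi''(t,-1)$ exist and are finite.
\end{enumerate}
\end{definition}

A \emph{ridge quadratic} is a function
\begin{equation}\label{ridge}
q(d)=Q(d)+\sum_{i=1}^Nc_i\ip{a_i}{d}_+^2,
\end{equation}
where $Q$ is a quadratic form. It is C$^1$, factorable at every point, and positively homogeneous of degree two. Since $(-t)_+^2=t^2-t_+^2$, we may always assume that $c_i\ne0$ and that the $a_i^\perp$ are distinct hyperplanes. We call these hyperplanes \emph{walls}, and the components of the complement of their union \emph{chambers}. On each chamber $q$ is a quadratic form. Crossing the wall $a_i^\perp$ alone changes this form by $\pm c_i\ip{a_i}{d}^2$.

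The following chain rule is elementary; compare \cite{BZ}.

\begin{lemma}\label{chain}
If $h$ is factorable at $x$, then $q=h''(x,\cdot)$ is a ridge quadratic, with at most one wall for each step of type {\rm(iii)}.
\end{lemma}

\begin{proof}
We show by induction that
\[
h_k(x+d)=h_k(x)+\ip{\nabla h_k(x)}d+\tfrac12q_k(d)+o(\norm d^2)
\]
with a ridge quadratic $q_k$. Put $\ell_j(d)=\ip{\nabla h_j(x)}d$. In case (i), $q_k=0$. In case (ii), Taylor's formula gives
$q_k=\sum_j(\partial_jF)q_j+\sum_{j,l}(\partial_j\partial_lF)\ell_j\ell_l$.
In case (iii), we expand $\psi$ on each side of $t$ and use $(\ell_j(d)+O(\norm d^2))_+^2=\ell_j(d)_+^2+O(\norm d^3)$. This gives
\[
q_k=\psi'(t)q_j+\psi''(t,1)(\ell_j)_+^2+\psi''(t,-1)(-\ell_j)_+^2,
\]
which adds at most one wall.
\end{proof}

\section{An upper bound for the rank of the descent cone}\label{s3}

In this section, we bound the rank of $D_h(x)$. We first isolate the properties of $h''(x,\cdot)$ which are used here and in the constructions of the next section.

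\begin{definition}
A pair $(D,q)$, formed by an open polyhedral cone and a ridge quadratic, is \emph{admissible} if $q<0$ on $D$, the function $\sqrt{-q}$ is concave on $D$, and $\nabla q=0$ on $\partial D$. A wall of $q$ which meets $D$ is called a \emph{cut}.
\end{definition}

By Euler's identity, $q=0$ on $\partial D$ for every admissible pair.

\begin{lemma}\label{adm}
Let $h$ be quasiconvex on $X$ and factorable at $x$. Suppose that $\nabla h(x)=0$ and $D=D_h(x)\ne\emptyset$. Put $q=h''(x,\cdot)$. Then $(D,q)$ is admissible, and each facet of $\cl D$ lies in a wall of $q$.
\end{lemma}

\begin{proof}
The function $q$ is the pointwise limit of $2t^{-2}[h(x+t\,\cdot)-h(x)]$, so it is quasiconvex. Hence $D=\{q<0\}$ is an open convex cone, and $0\notin D$.

Let $\rho=\sqrt{-q}$ on $D$. For $u,v\in D$, the convex set $\{q\le-1\}$ contains $u/\rho(u)$ and $v/\rho(v)$, and therefore $(u+v)/(\rho(u)+\rho(v))$. Thus $\rho$ is superadditive. Being positively homogeneous, it is concave.

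The function $\sqrt{q_+}$ is the gauge of the convex neighborhood $\{q\le1\}$ of the origin, so it is Lipschitz. For $z\in\partial D$ we have $q(z)=0$, and hence $q(z+w)\le{\rm const}\cdot\norm w^2$ for all $w$. This forces $\nabla q(z)=0$.

Let a chamber $C$ meet $D$, and let $Z\ne\R^s$ be the kernel of the Hessian of $q$ on $C$. We have just shown that $C\cap\partial D\subset Z$. If $Z$ has codimension one, then $q$ is minus the square of a linear form on $C$, so $C\setminus Z\subset D$. If the codimension is larger, then $C\setminus Z$ is connected, meets $D$ and misses $\partial D$, so again $C\setminus Z\subset D$. In both cases $C\subset{\rm int}\,\cl D=D$.

Consequently, the convex cone $\cl D$ is a finite union of closures of chambers. It is therefore polyhedral, and its boundary lies in the union of the walls.
\end{proof}

We need two observations about an admissible pair $(D,q)$, with $D$ given by \eqref{poly}. First, suppose that $q$ equals a single quadratic form $Q'$ on the part of $D$ near a relative interior point of the $k$th facet. Then $\nabla Q'$ vanishes on $b_k^\perp$, and so
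\begin{equation}\label{facet}
Q'(d)=-\gamma\ip{b_k}d^2\quad\text{for some }\gamma>0.
\end{equation}

Second, the pair can be localized. For $z\in\partial D$, put
\begin{gather*}
I(z)=\{k\mid\ip{b_k}z=0\},\qquad L_z=\{b_k\mid k\in I(z)\}^\perp,\\
D_z=\{w\mid\ip{b_k}w<0,\ k\in I(z)\}.
\end{gather*}
For small $w$, we have $z+w\in D$ if and only if $w\in D_z$. Since $q(z)=0$ and $\nabla q(z)=0$, we also have $q(z+w)=q_z(w)$ for small $w$, where
\[
q_z(w)=Q_z(w)+\sum_{i:\ \ip{a_i}z=0}c_i\ip{a_i}w_+^2
\]
and $Q_z$ is a quadratic form. By homogeneity, $(D_z,q_z)$ is admissible. Its cuts are exactly the cuts of $(D,q)$ which contain $z$.

\begin{lemma}\label{cuts}
Let $(D,q)$ be admissible.
\begin{enumerate}
\item[\rm(a)] If a cut $a_i^\perp$ contains $z\in\partial D$, then $a_i\in\spn\{b_k\mid k\in I(z)\}$. In particular, no cut meets the relative interior of a facet.
\item[\rm(b)] Each face of $\cl D$ of codimension two lies in at least two cuts.
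\item[\rm(c)] Each face of $\cl D$ of codimension three lies in at least five facets.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v\in L_z$. For $w\in D_z$, the whole line $w+\R v$ lies in $D_z$. The function $\sqrt{-q_z}$ is positive and concave on this line, hence constant. Thus the Hessian of $q_z$ annihilates $v$ at each point of $D_z$ outside the walls. Choose a point of $D_z\cap a_i^\perp$ which lies on no other wall. The Hessians on its two sides differ by $2c_ia_ia_i^T$, so $\ip{a_i}v=0$. Therefore $a_i\in L_z^\perp$, as claimed. If $z$ were in the relative interior of a facet, the cut would be the hyperplane of that facet, which misses $D$.

(b) Take $z$ in the relative interior of the face. Then $D_z$ is a wedge with two independent normals $b,b'$. By (a), each cut through $z$ contains $L_z$, and hence the face. Suppose that there is at most one such cut. Then either $q_z$ is one quadratic form on $D_z$, or $D_z$ splits into two wedges on which the forms differ by a form of rank one. By \eqref{facet}, however, the forms next to the two facets are $-\gamma\ip bw^2$ and $-\gamma'\ip{b'}w^2$, with $\gamma,\gamma'>0$. Their difference has rank two, a contradiction.

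(c) Take $z$ in the relative interior of the face, and let $\nu$ facets contain it. Then $\cl D_z$ is the direct sum of $L_z$ and a cone over a convex $\nu$-gon. Apply (a) and (b) to $(D_z,q_z)$. Each cut contains $L_z$, so the cuts correspond to distinct lines through the interior of the polygon. These lines miss the relative interiors of the sides, so they are diagonals. By (b), each vertex lies on at least two diagonals. Hence $\nu-3\ge2$.
\end{proof}

\begin{theorem}\label{main}
Let $h$ be quasiconvex on the open convex set $X\subset\R^s$ and factorable at $x\in X$. Suppose that $D_h(x)\ne\emptyset$. Then $D_h(x)$ is an open polyhedral cone of rank at most five. Each face of its closure of codimension three lies in at least five facets. If $\nabla h(x)\ne0$, then $D_h(x)$ is an open half-space.
\end{theorem}

\begin{proof}
Let $\nabla h(x)\ne0$ and $d\in D_h(x)$. For some small $t>0$ and all $d'$ near $d$, we have $h(x+td')<h(x)$. Quasiconvexity gives $\ip{\nabla h(x)}{d'}\le0$ for these $d'$, whence $\ip{\nabla h(x)}d<0$. Thus $D_h(x)$ is an open half-space.

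Let $\nabla h(x)=0$ and $D=D_h(x)$. In view of Lemmas \ref{adm} and \ref{cuts}, it remains to bound the rank $r$. Since $D$ is open, $D^*$ is a cone over a polytope $\Pi$ of dimension $r-1$. By polarity, the two-dimensional faces of $\Pi$ correspond to the faces of $\cl D$ of codimension three. The vertices of the former correspond to the facets containing the latter. So every two-dimensional face of $\Pi$ has at least five vertices, and Lemma \ref{Kalai} gives $r-1\le4$.
\end{proof}

If $h$ is C$^2$, then $h''(x,\cdot)$ has no walls. By Lemma \ref{adm}, only rank one can then occur. The next example shows that neither quasiconvexity nor factorability can be dropped from Theorem \ref{main}.

\begin{example}\label{ex1}
The function $x_1^2+\dots+x_{s-1}^2-(x_s)_+^2$ is factorable. Its descent cone at the origin is the open Lorentz cone, of rank $s$.

Next, let $\rho(x)=(\sum_i1/x_i)^{-1}$ on the open positive orthant, let $\rho=0$ elsewhere, and put
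\[
h(x)=\sum_{i=1}^s(-x_i)_+^2-\rho(x)^2.
\]
On the orthant, $\rho$ is concave, $\rho\le x_i$, and $\partial_i(\rho^2)=2\rho^3/x_i^2\le2\rho$. Hence $h$ is C$^1$. Its sublevel sets are superlevel sets of $\rho$ for negative levels, and sublevel sets of the convex sum otherwise. Thus $h$ is quasiconvex. Since $h''(0,\cdot)=2h$, the cone $D_h(0)$ is the open orthant, again of rank $s$. By Theorem \ref{main}, this function is not factorable at the origin when $s\ge3$.
\end{example}

\section{Second-order pseudoconvex functions which attain the bound}\label{s4}

In this section, we prove that Theorem \ref{main} is sharp even for second-order pseudoconvex ridge quadratics. We begin with a converse of Lemma \ref{adm}.

\begin{lemma}\label{ext}
Let $(D,q)$ be admissible. There is a ridge quadratic $g$, second-order pseudoconvex on $\R^s$, such that $D_g(0)=\{g<0\}=D$ and $\{g\le0\}=\cl D$. If all walls of $q$ are cuts, one may take
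\[
g(x)=q(x)+M\sum_{k=1}^p\ip{b_k}x_+^2
\]
with any sufficiently large $M$.
\end{lemma}

\begin{proof}
A term of \eqref{ridge} whose wall misses $D$ agrees on $D$ with a quadratic form. Replacing it by that form preserves admissibility. So we assume that all walls are cuts, and define $g$ as above.

The cuts and the hyperplanes $b_k^\perp$ divide $\R^s$ into open cells. Let $C$ be a cell outside $D$, and put
\[
J=\{k\mid\ip{b_k}{\cdot}>0\text{ on }C\},\qquad W=\spn\{b_k\mid k\in J\}.
\]
We claim that the form $Q_C$ which represents $q$ on $C$ is a linear combination of squares $\ip w\cdot^2$ with $w\in W$.

Fix $x\in C$. For a generic $u\in D$, no point of $[u,x]$ lies on two of the hyperplanes. The segment leaves $D$ through a facet with normal $b_k$, $k\in J$, at a point on no cut. Near this point $q=-\gamma\ip{b_k}\cdot^2$, by \eqref{facet}. Afterwards the form changes only at points $y\notin\cl D$ on cuts $a_i^\perp$, each time by $\pm c_i\ip{a_i}\cdot^2$. For such a point, choose $u'\in D\cap a_i^\perp$, and let $z$ be the point of $\partial D$ on $[u',y]$. If $k\in I(z)$, then $\ip{b_k}y>0$. Since $\ip{b_k}u<0$, it follows that $\ip{b_k}x>0$. Thus $I(z)\subset J$, and Lemma \ref{cuts}(a) gives $a_i\in W$. The claim is proved.

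It follows that $|Q_C|\le M_C\sum_{k\in J}\ip{b_k}\cdot^2$ on $\R^s$ for some constant $M_C$. Let $M\ge1+\max_CM_C$. Then $g$ is a positive semidefinite form on each cell outside $D$, and $g\ge\sum_k\ip{b_k}\cdot_+^2$ outside $D$. On $\cl D$ we have $g=q$. This identifies $\{g<0\}$ and $\{g\le0\}$, and also $D_g(0)$, because $g''(0,\cdot)=2g$.

Since $g$ and $\nabla g$ vanish on $\partial D$, the function $g_+$ is C$^1$. On a line contained in none of the hyperplanes, it is C$^1$ and piecewise convex, hence convex. By continuity, $g_+$ is convex on $\R^s$.

Finally, let $g(y)<g(x)$, and put $\rho=\sqrt{-g}$ on $\cl D$. If $g(x)>0$, then
\[
\ip{\nabla g(x)}{y-x}\le g_+(y)-g_+(x)<0.
\]
If $g(x)<0$, then $\ip{\nabla\rho(x)}{y-x}\ge\rho(y)-\rho(x)>0$, and again $\ip{\nabla g(x)}{y-x}<0$. If $g(x)=0$, then $x\in\partial D$ and $\nabla g(x)=0$. Concavity gives $\rho(x+t(y-x))\ge t\rho(y)$ for $t\in[0,1]$, so $g''(x,y-x)\le2g(y)<0$. In every case $y-x\in D_g(x)$.
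\end{proof}

\begin{example}\label{ex2}
The function $x_1|x_1|+x_2|x_2|$ of \cite[Example 1]{Iv} equals $-1$ at $(-1,0)$ and $(0,-1)$, and $-1/2$ at their midpoint. By Lemma \ref{GI}, it is not second-order pseudoconvex on the whole plane. With two oblique walls we obtain a function which is:
\[
g(x)=-x_2^2+2(x_2-x_1)_+^2-(x_2-2x_1)_+^2+7(-x_1)_+^2+7(-x_2)_+^2.
\]
Indeed, let $q$ be the sum of the first three terms, and let $D$ be the open positive quadrant. On the three sectors of $D$, the C$^1$ function $\sqrt{-q}$ equals
\[
x_2,\qquad\sqrt{2x_1^2-(x_2-2x_1)^2},\qquad\sqrt2\,x_1.
\]
Each piece is concave and $\nabla q=0$ on $\partial D$, so $(D,q)$ is admissible. We have $q=-2x_1^2$ in the second quadrant and $q=-x_2^2$ in the fourth. In the third, the only further form is $-x_2^2-(x_2-2x_1)^2$. So we may take $M_C=6$ for all cells in the proof of Lemma \ref{ext}. Thus $g$ is second-order pseudoconvex and $\{g\le0\}=\R^2_+$.
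\end{example}

The polytope $P$ in the next proof is the classical right-angled pentagon, dodecahedron or 120-cell in the hyperboloid model of hyperbolic space; see \cite{PV}. The point is that the square of its support function is a ridge quadratic on the cone where that function is negative.

\begin{theorem}\label{sharp}
For each $r\in\{1,2,3,4,5\}$ there is a second-order pseudoconvex ridge quadratic $g$ on $\R^r$ such that $D_g(0)$ has rank $r$ and $\{g\le0\}=\cl D_g(0)$.
\end{theorem}

\begin{proof}
For $r=1$ take $g(t)=t|t|$, and for $r=2$ use Example \ref{ex2}. For $r=3,4,5$, let the unit vectors $u_i\in\R^{r-1}$ be the vertices of a regular pentagon, icosahedron or 600-cell, respectively, centered at the origin \cite{Co}. The facets of these polytopes are simplices. For $i\ne j$ we have $\ip{u_i}{u_j}\le\kappa$, with equality when $u_i,u_j$ belong to a common facet. Here $\kappa$ is $\cos(2\pi/5)$, $1/\sqrt5$ or $\cos(\pi/5)$, so $0<\kappa<1$.

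On $\R^r=\R^{r-1}\times\R$, consider the form $[(\xi,t),(\xi',t')]=\ip\xi{\xi'}-tt'$ and the vectors
\[
e_i=(1-\kappa)^{-1/2}\,(u_i,\sqrt\kappa).
\]
Then $[e_i,e_i]=1$. For $i\ne j$ we have $[e_i,e_j]\le0$, with equality when $u_i,u_j$ belong to a common facet.

The set $C=\{y\mid[y,e_i]\le0\ \forall i\}$ is a cone over the polar polytope, scaled by $\sqrt\kappa$. Its extreme rays correspond to the facets $T$ of the original polytope and are generated by
\[
v_T=\Bigl(\frac{\sqrt\kappa}{1+(r-2)\kappa}\sum_{u_i\in T}u_i,\ 1\Bigr),
\qquad [v_T,v_T]=\frac{\kappa-1}{1+(r-2)\kappa}<0.
\]
Hence $\norm\xi<t$ for all nonzero $(\xi,t)\in C$, and $P=\{y\in C\mid[y,y]=-1\}$ is compact. Define
\[
\sigma(x)=\max_{y\in P}\,[x,y],\qquad D=\{\sigma<0\}=\{x\mid[x,v_T]<0\ \forall T\}.
\]
The function $\sigma$ is convex and Lipschitz. The cone $D$ contains $C\setminus\{0\}$. It has rank $r$, since the $v_T$ span $\R^r$.

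Put $q(x)=[x,x]-\sum_i[x,e_i]_+^2$. We prove that
\begin{equation}\label{supp}
q(x)=-\sigma(x)^2\quad\text{for all }x\in D.
\end{equation}
Fix $x\in D$, put $\tau=-\sigma(x)>0$, and let the maximum be attained at $\bar y\in P$. The function $y\mapsto[x,y]+\tau\sqrt{-[y,y]}$ is nonpositive on $C$ and vanishes at $\bar y$. Its derivative at $\bar y$ is $[x-\tau\bar y,\cdot\,]$. The constraints defining $C$ are linear, so the Karush--Kuhn--Tucker conditions give
\[
x=\tau\bar y+\sum_{i\in I}\alpha_ie_i,\qquad\alpha_i\ge0,\qquad I=\{i\mid[\bar y,e_i]=0\}.
\]
The vertices $u_i$, $i\in I$, lie in one supporting hyperplane, and hence in one facet. Therefore $[e_i,e_j]=0$ for distinct $i,j\in I$. We obtain $[x,e_i]=\alpha_i$ for $i\in I$, and $[x,e_j]\le\tau[\bar y,e_j]<0$ for $j\notin I$. Also $[x,x]=-\tau^2+\sum_{i\in I}\alpha_i^2$. This proves \eqref{supp}.

By \eqref{supp}, the function $\sqrt{-q}=-\sigma$ is positive and concave on $D$, and $\norm{\nabla q}\le{\rm const}\cdot|\sigma|$ there. Hence $\nabla q=0$ on $\partial D$, and $(D,q)$ is admissible. The wall $[\,\cdot\,,e_i]=0$ contains $v_T\in D$ whenever $u_i\in T$, so every wall is a cut. By Lemma \ref{ext}, for large $M$ the function
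\begin{equation}\label{g5}
g(x)=[x,x]-\sum_i[x,e_i]_+^2+M\sum_T[x,v_T]_+^2
\end{equation}
has the required properties.
\end{proof}

For $r=5$, the two sums in \eqref{g5} have 120 and 600 terms. In rank three, the necessary conditions of Theorem \ref{main} are also sufficient.

\begin{proposition}\label{polygon}
An open convex cone $D\subset\R^3$ of rank three equals $D_h(x)$ for some quasiconvex function $h$, factorable at $x$, if and only if $\cl D$ is a cone over a convex polygon with at least five sides. The function can then be chosen to be a second-order pseudoconvex ridge quadratic.
\end{proposition}

\begin{proof}
Necessity is contained in Theorem \ref{main}. Conversely, let $z_1,\dots,z_\nu$, $\nu\ge5$, generate the extreme rays of $\cl D$. They lie in an open half-space, and any three of them are linearly independent.

For a set $B$ of $k\ge3$ of these vectors, let $T_B$ be the density of the image of Lebesgue measure on $\R_+^B$ under the map $t\mapsto\sum_{z\in B}t_zz$. This is the multivariate truncated power, and we use its standard properties \cite{Da,BHR}. It vanishes outside the cone generated by $B$. Off the planar cones generated by pairs from $B$, it is locally a homogeneous polynomial of degree $k-3$. For $k\ge4$ it is of class C$^{k-4}$, and its derivative in a direction $z\in B$ is $T_{B\setminus\{z\}}$ in the sense of distributions. For $k=3$ it equals $1/|\det B|$ inside its cone.

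Let $B=\{z,z',y_1,y_2,y_3\}$ and $\ell=\det(z,z',\cdot)$. Cross the planar cone generated by $z,z'$ at a generic point, from $\ell<0$ to $\ell>0$. Since $T_B$ is C$^1$, its quadratic form changes by $c\ell^2$ for some $c$. Differentiating in the directions $y_1$ and $y_2$, we find
\[
2c\,\ell(y_1)\ell(y_2)=1/\ell(y_3).
\]
Thus $c$ does not depend on the crossing point. Moreover, this planar cone is the whole set $\cl D\cap\{\ell=0\}$. Subtracting $c\ell_+^2$ for each pair from $B$, we therefore remove all changes of the form inside $D$. Hence $T_B$ agrees on $D$ with a ridge quadratic.

Now lift the $z_i$ to vectors $(z_i,w_i)\in\R^3\times\R^2$ which span $\R^5$. Let $\Gamma$ be the cone they generate, and let $\varphi(x)$ be the area of the bounded set $\{w\mid(x,w)\in\Gamma\}$. Then $\varphi>0$ on $D$, and $\sqrt\varphi$ is concave on $D$ by the Brunn--Minkowski inequality. Triangulate $\Gamma$ into simplicial cones generated by the lifted vectors. This expresses $\varphi$ on $D$ as a positive combination of functions $T_B$ with $|B|=5$. So $-\varphi$ agrees on $D$ with a ridge quadratic $q$. Each $T_B$ is C$^1$ and vanishes outside $\cl D$, so $\nabla q=0$ on $\partial D$. Thus $(D,q)$ is admissible, and Lemma \ref{ext} applies.
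\end{proof}

\section{Normal cones and conditions for weak efficiency}\label{s5}

In this section, we apply the bound to (VP). We fix $\bar x\in S$ and make the following assumption.

\medskip\noindent
(H) The constraints $g_j$, $j\in A(\bar x)$, are quasiconvex on $X$ and factorable at $\bar x$. The other constraints are continuous at $\bar x$. SOMFCQ holds at $\bar x$.
\medskip

We write $D_h$ for $D_h(\bar x)$, and put $N_S(\bar x)=\{v\mid\ip v{x-\bar x}\le0\ \forall x\in S\}$.

\begin{theorem}\label{normal}
Let {\rm(H)} hold. Suppose that $m_0$ active constraints have a zero gradient at $\bar x$ and $m_1$ have a nonzero gradient. Then
\[
\dim N_S(\bar x)\le m_1+5m_0.
\]
For all $m_0,m_1$, equality is attained by a system of second-order pseudoconvex constraints satisfying {\rm(H)}.
\end{theorem}

\begin{proof}
The nonempty cone $D=\bigcap_{j\in A(\bar x)}D_{g_j}$ consists of feasible directions, so $N_S(\bar x)\subset D^*$. By Theorem \ref{main} and Farkas' lemma, $D^*=\sum_jD_{g_j}^*$, and this sum has dimension at most $m_1+5m_0$.

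For equality, take $s=m_1+5m_0$ and $\bar x=0$. Require the first $m_1$ coordinates to be nonpositive. On each of $m_0$ further blocks of five coordinates, impose $g\le0$, with $g$ from \eqref{g5}. Then (H) holds, and $S$ is a closed convex cone containing no line. Hence $\dim N_S(0)=s$.
\end{proof}

SOMFCQ is needed here, since the single convex factorable constraint $\sum_i(x_i)_+^2\le0$ has a normal cone of dimension $s$ at the origin.

The next rule follows the scheme of Dubovitskii and Milyutin \cite{DM}. Theorem \ref{main} makes it finite and bounds the number of multipliers. We exclude the case where $\bar x$ minimizes some $f_i$ over $X$, in which $\bar x$ is trivially a weak Pareto minimizer.

\begin{theorem}\label{rule}
Let {\rm(H)} hold. Let each $f_i$ be second-order pseudoconvex on $X$ and factorable at $\bar x$, and suppose that $\bar x$ minimizes no $f_i$ over $X$.

If $\bar x$ is a weak Pareto minimizer, then there exist $\xi_i\in D_{f_i}^*$ and $\eta_j\in D_{g_j}^*$ such that
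\begin{equation}\label{mult}
\sum_{i=1}^n\xi_i+\sum_{j\in A(\bar x)}\eta_j=0,\qquad(\xi_1,\dots,\xi_n)\ne0.
\end{equation}
Each $\xi_i$ and $\eta_j$ is a nonnegative combination of at most five facet normals of the corresponding descent cone.

Conversely, if such vectors exist and the active constraints are second-order pseudoconvex, then $\bar x$ is a weak Pareto minimizer.
\end{theorem}

\begin{proof}
The cones $D_{f_i}$ are nonempty by second-order pseudoconvexity. By Lemma \ref{GI} and Theorem \ref{main}, all the $D_{f_i}$ and $D_{g_j}$, $j\in A(\bar x)$, are open polyhedral cones.

Let $\bar x$ be a weak Pareto minimizer. These cones have no common point $d$, since $\bar x+td$ would be feasible and would improve every objective for small $t>0$. By Gordan's theorem, a nontrivial nonnegative combination of their facet normals vanishes. Grouping its terms gives vectors $\xi_i,\eta_j$ with zero sum. Taking the scalar product with a direction from SOMFCQ, we see that a normal of some $D_{f_i}$ has a positive coefficient. Then $\ip{\xi_i}\cdot<0$ on $D_{f_i}$, so $\xi_i\ne0$. Each polar cone has dimension at most five, so five normals suffice by Carath\'eodory's theorem.

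For the converse, we first show that
\begin{equation}\label{tangent}
S-\bar x\subset\cl D_{g_j},\qquad j\in A(\bar x).
\end{equation}
By SOMFCQ, there is $x^0\in X$ with $g_j(x^0)<0$. Let $x\in S$. By Lemma \ref{GI}, every $y$ in the open segment $(x,x^0)$ has $g_j(y)<0$, and hence $y-\bar x\in D_{g_j}$. Letting $y\to x$ proves \eqref{tangent}.

Suppose that $x\in S$ improves every objective. Then $x-\bar x$ lies in each open cone $D_{f_i}$. Thus $\ip{\xi_i}{x-\bar x}\le0$, with strict inequality when $\xi_i\ne0$. By \eqref{tangent}, $\ip{\eta_j}{x-\bar x}\le0$. Adding these inequalities contradicts \eqref{mult}.
\end{proof}

\begin{example}
Take $g$ from \eqref{g5} with $r=5$. Choose $\eta$ in the interior of $D_g(0)^*$, outside the finitely many subspaces spanned by four facet normals. The origin is the unique solution of the problem
\[
\text{Minimize}\quad-\ip\eta x\quad\text{subject to}\quad g(x)\le0.
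\]
In \eqref{mult}, the vector $\eta_1$ must be a positive multiple of $\eta$. Hence five cannot be replaced by four in Theorem \ref{rule}. Since $\nabla g(0)=0$, the equation $\nabla L(0)=0$ for the usual Lagrange function forces the objective multiplier to vanish. So the sufficient conditions of \cite[Theorem 1]{Iv} do not recognize this solution, while Theorem \ref{rule} does.
\end{example}

In \cite[Example 2]{Iv}, a quadrant is described by two constraints of the form $x_i|x_i|\le0$. We can say exactly how many constraints an orthant requires.

\begin{proposition}
The least number of second-order pseudoconvex constraints on $\R^s$ which satisfy {\rm(H)} at the origin and have the feasible set $\R^s_+$ is $\lceil s/2\rceil$.
\end{proposition}

\begin{proof}
Apply Example \ref{ex2} to disjoint pairs of coordinates, and add one linear constraint if $s$ is odd. This gives the upper bound.

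For any such system, $\bigcap_{j\in A(0)}D_{g_j}\subset\R^s_+$. Together with \eqref{tangent}, this yields $\R^s_+=\bigcap_{j\in A(0)}\cl D_{g_j}$. Each inequality $x_i\ge0$ therefore defines a facet of some $\cl D_{g_j}$. Suppose that three of them, say the first three, belong to the same cone. Then
\[
\R^s_+\subset\cl D_{g_j}\subset\{x\mid x_1,x_2,x_3\ge0\}.
\]
The two outer sets coincide near $(0,0,0,1,\dots,1)$. So $\cl D_{g_j}$ has a face of codimension three which lies in only three facets, contrary to Theorem \ref{main}. Hence $2m\ge s$.
\end{proof}

\section{Verification of the constraint qualification}\label{s6}

In this section, we use the rank bound to test SOMFCQ. The input consists of the gradients $\nabla g_j(\bar x)$ and of representations \eqref{ridge} of $g_j''(\bar x,\cdot)$ for $j\in A(\bar x)$, all with rational entries. The proof of Lemma \ref{chain} shows how these data are obtained from the formulas for the constraints. Quasiconvexity is an assumption on the input, and the algorithm does not check it.

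\begin{theorem}
If the active constraints are factorable at $\bar x$ and quasiconvex, then SOMFCQ can be decided from this input in polynomial time. Without quasiconvexity, the problem is NP-hard, even for a single ridge quadratic constraint.
\end{theorem}

\begin{proof}
It suffices to describe each descent cone by linear inequalities, or to find that it is empty. Linear programming then tests their intersection. If the gradient is nonzero, the cone is a known half-space. Otherwise it is $D=\{q<0\}$, with $q$ given by \eqref{ridge}.

Consider all subspaces $V$ spanned by at most six of the $a_i$. The walls which do not contain $V$ divide it into $O(N^6)$ relatively open cells. We compute a rational point in each cell, inserting the walls one at a time and testing sign patterns by linear programming. This takes polynomial time. Let $Z$ be the set of all computed points at which $q<0$. Then $Z\subset D$.

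Suppose that $D\ne\emptyset$. By Lemma \ref{adm} and Theorem \ref{main}, its facet normals can be chosen among the $\pm a_i$, and their span $V_0$ has dimension at most five. Fix $b\in\{\pm a_1,\dots,\pm a_N\}$. Then $V=V_0+\R b$ is one of our subspaces. Orthogonal projection onto $V$ preserves the scalar products with $b$ and with the facet normals, so it maps $D$ onto $D\cap V$. Each cell of $V$ either lies in $D$ or misses it. Hence $Z\ne\emptyset$.

If $\ip b\cdot$ is not negative throughout the open set $D$, then it is positive somewhere in $D$. By projection, it is positive on a cell of $V$ contained in $D$, and so at a point of $Z$. Thus $\ip b\cdot$ is negative on $D$ if and only if it is negative on $Z$. We conclude that $D$ is empty when $Z$ is empty. Otherwise, $D$ is defined by those inequalities $\ip{\pm a_i}d<0$ which hold on $Z$.

For hardness, take a graph with $s$ vertices and adjacency matrix $E$, and an integer $k\ge2$. Put
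\[
B=(k-\tfrac12)(I+E)-\mathbf 1\mathbf 1^T,\qquad\beta=ks\ge\norm B,
\]
\[
g(x)=x^TBx+(2k\beta^2+\beta)\sum_i(-x_i)_+^2.
\]
SOMFCQ holds at the origin if and only if $g$ takes a negative value. At the indicator vector of an independent set of size $k$, we have $g=-k/2$.

If there is no such set, the Motzkin--Straus theorem \cite{MS} gives $u^T(I+E)u\ge(\sum_iu_i)^2/(k-1)$ for all $u\in\R^s_+$. Hence $u^TBu\ge\norm u^2/(2k)$. Write $x=u-w$, where $u$ and $w$ are the positive and negative parts of $x$. Then
\[
x^TBx\ge\frac{\norm u^2}{2k}-2\beta\norm u\,\norm w-\beta\norm w^2\ge-(2k\beta^2+\beta)\norm w^2,
\]
so $g\ge0$. Thus SOMFCQ holds exactly when the graph has an independent set of size $k$.
\end{proof}

\end{document}
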